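\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\IC}{\mathbb C}
\newcommand{\IR}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cN}{\mathcal N}
\newcommand{\E}{\mathsf E}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\title{Rotating waves of relaxed averaged alternating reflections algorithms on phase retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The relaxed averaged alternating reflections (RAAR) algorithm commutes with a change of global phase, and its convergence analysis usually discards this direction. We show that the discarded direction gives both a screening mechanism and a mode of failure. For almost every initialization, a limit of $\beta$-RAAR without zero entries has relative residual at most $(1-\beta)/\beta$, and this constant is sharp. Beyond this bound a fixed point is unstable, but it can be replaced by an attracting rotating wave, on which the image is frozen while its global phase turns. We construct such waves for noiseless oversampled diffraction patterns. For any fixed number of phase masks, all large image sizes and every choice of the masks, there is an open set of objects for which RAAR, the Fourier Douglas--Rachford algorithm and the hybrid input-output algorithm fail from an open set of initializations. The output is nearly orthogonal to the object. For one uncoded pattern the construction is explicit and works for all square images of size at least $13\times13$.
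\end{abstract}

\section{Introduction}

Phase retrieval asks for an object $x_0\in\IC^n$ given the magnitudes $b=|A^*x_0|$, where $A\in\IC^{n\times N}$ satisfies $AA^*=I$. With $P=A^*A$ and $P^\perp=I-P$, exact or noisy data lead to the problem
\begin{equation}\label{LS}
\min_{z\in\cZ}\|P^\perp z\|^2,\qquad \cZ:=\{z\in\IC^N:|z|=b\}.
\end{equation}
We call $\|P^\perp z\|/\|b\|$ the \emph{relative residual} of $z$. Let $[w]:=b\odot w/|w|$ be the projection on the torus $\cZ$, where $\odot$ is the componentwise product. Several standard algorithms iterate the map
\begin{equation}\label{S}
S(w)=P[w]+P^\perp(\beta w-\gamma[w]).
\end{equation}
The choice $\gamma=2\beta-1$, $0<\beta\le1$, is the $\beta$-RAAR algorithm of Luke \cite{Luke05}. The choice $\beta=1$ is the Fourier-domain form of Fienup's hybrid input-output algorithm (HIO) with feedback parameter $\gamma$ \cite{Fienup,BCL}. The two families meet at $\beta=\gamma=1$, the Fourier Douglas--Rachford algorithm (FDR).

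These algorithms are valued for their ability to leave poor local solutions. Every fixed point of FDR gives an exact solution, and two oversampled diffraction patterns with random masks almost surely determine a two-dimensional object \cite{Fannjiang,CF}. In this setting Chen and Fannjiang \cite{CF} proved local convergence of FDR and reported global convergence in experiments. Li and Zhou \cite{LZ} extended the local theory to RAAR. On the other hand, RAAR is Douglas--Rachford splitting for (\ref{LS}) with step size $\beta':=\beta/(1-\beta)$ \cite{Luke08}, and the general nonconvex convergence theory \cite{TP} covers $\beta<1/2$, well below the values used in practice. The saddle avoidance theory of \cite{LY} also needs small steps.

Stagnation of HIO has long been observed numerically \cite{FW}, and it has been related to non-transversal intersections \cite{BEGM}. Cycles of the Douglas--Rachford algorithm are known for other pairs of sets \cite{BN,BLSSS}. Noll \cite{Noll} lifted a non-convergent orbit from \cite{BN} to phase retrieval by means of a specially designed nonconvex prior. We know of no earlier proof that (\ref{S}) can fail on an open set of initializations for noiseless oversampled coded diffraction patterns.

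Our starting point is the work of Chen \cite{Chen}. He writes $w=z+\lambda$ with $z=[w]$, identifies $\lambda$ as the multiplier of an alternating direction method, and explains how a larger $\beta$ screens out critical points of (\ref{LS}). His fixed point condition bounds the relative residual by $\sqrt{(1-\beta)/\beta}$. He also observes that phase invariance prevents a critical point with nonzero residual from being a saddle of the associated max-min function \cite[Remark 3.3]{Chen}, and he removes this obstruction by passing to a cross section of the torus. This suggests a question: \emph{what does RAAR do in the direction that the cross section removes?}

The answer has two parts. First, this direction makes every fixed point with $\|\lambda\|>\|b\|$ unstable, whatever the matrix $A$ is. Consequently, randomly initialized RAAR can only converge to second-order critical points of relative residual at most $(1-\beta)/\beta$ (Theorem~\ref{screen}, which concerns limits without zero entries). This is the square of the earlier bound, and it is sharp for every $\beta\in(1/2,1)$.

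Second, the instability need not lead to an escape. RAAR has \emph{rotating waves} $S(w)=e^{i\omega}w$, all of which lie on the sphere $\|\lambda\|=\|b\|$, and they can be attracting. Theorems~\ref{plain} and~\ref{masks} produce such waves for noiseless Fourier data. One open set of objects serves simultaneously for RAAR with all $\beta\in[0.85,1]$ and for HIO with all $\gamma\in[1/2,1]$. In particular, on large grids no choice of a fixed number of phase masks makes FDR globally convergent for almost all objects. For random masks, failure occurs with probability bounded below independently of the image size. The waves in Theorem~\ref{masks} are not near-solutions, since their relative residual can be kept close to $1/5$ at every size.

Some of the ideas have precedents. The passage from a circle of steady states to a rotating wave is the drift bifurcation of equivariant dynamics \cite{CGG,Krupa}. For a different iteration, Gaussian Douglas--Rachford splitting with penalty at least one, Fannjiang and Zhang \cite{FZ} tested the Jacobian on a phase-like direction to show that its norm exceeds one at spurious fixed points. They also anticipated nontrivial attractors for inconsistent data. The step from instability to almost sure avoidance follows the scheme of \cite{Lee,MB}.

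Section~\ref{sec2} derives the identities satisfied by fixed points and waves, and Section~\ref{sec3} proves the screening theorem. Section~\ref{sec4} solves a model with one unknown and shows that its attractors persist, uniformly in the dimension. Section~\ref{sec5} embeds this model in coded diffraction patterns.

\section{Relative fixed points of RAAR}\label{sec2}

\subsection{Linearization}

We use the real inner product $\langle x,y\rangle=\Re(x^*y)$. A vector $w$ is \emph{regular} if it has no zero entry. For such $w$ put
\[
u=\frac w{|w|},\quad z=b\odot u,\quad\lambda=w-z,\quad m_j=\frac{|w_j|}{b_j}\ \ (b_j>0),
\]
and $K=\Re(\diag(\bar u)P\diag(u))$, $K^\perp=I-K$. The derivative of $S$ is the real-linear map
\begin{equation}\label{DS}
DS(w)v=Pg+P^\perp(\beta v-\gamma g),\qquad g=iu\odot\zeta,\quad\zeta=\frac b{|w|}\odot\Im(\bar u\odot v).
\end{equation}
Note that $\langle g,v\rangle=\sum_{b_j>0}m_j\zeta_j^2$.

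When $b>0$, a point $z\in\cZ$ is critical for (\ref{LS}) if and only if $q:=z^{-1}\odot P^\perp z$ is real. The second-order condition is then $H:=K^\perp-\diag(q)\succeq0$ \cite[Proposition 2.1]{Chen}. Phase invariance gives $Hb=0$, and the cross section of \cite{Chen} has tangent space $\Xi:=\{\xi\in\IR^N:\langle\xi,b\rangle=0\}$.

A \emph{relative fixed point} is a regular $w$ with $S(w)=\tau w$ for some $\tau=e^{i\omega}$. It is a \emph{rotating wave} if $\tau\notin\IR$. Since $S$ commutes with unit scalars, $J:=\bar\tau DS(w)$ fixes $iw$. We call $w$ \emph{attracting} if the map induced by $J$ on $\IC^N/\IR iw$ has spectral radius less than one, and \emph{unstable} if this radius exceeds one.

To remove the phase, let $\cN(w)=\overline{\sgn(w_1)}\,w$, where $\sgn(a)=a/|a|$, and consider $T:=\cN\circ S$ on the slice $\Sigma:=\{w:w_1>0\}$. Here and below we rotate a relative fixed point into $\Sigma$ when convenient. It is then a fixed point of $T$, and $DT(w)$ is conjugate to the induced map. Hence an attracting $w$ draws an open set of initializations to the circle $\{\alpha w:|\alpha|=1\}$ at a linear rate. By the implicit function theorem, it persists under small changes of $(A,b,\beta,\gamma)$. Since $Aw=\bar\tau Az$, the usual reconstructions $Aw$, $Az$ and $A(z-\lambda)$ are proportional at a relative fixed point.

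\subsection{The norm of the multiplier}

Suppose $\tau\ne\beta$, which excludes only $\tau=\beta=1$. Applying $P$ and $P^\perp$ shows that $S(w)=\tau w$ is equivalent to
\begin{equation}\label{wave}
w=\bar\tau Pz+\rho P^\perp z,\qquad\rho:=\frac\gamma{\beta-\tau}.
\end{equation}

\begin{prop}\label{ident}
Let $w$ be a relative fixed point of $\beta$-RAAR with $\tau\neq\beta$, and let
\[
\Delta:=\|Pz\|^2-\frac{\gamma}{|\tau-\beta|^2}\|P^\perp z\|^2 .
\]
Then
\begin{equation}\label{two}
\Delta\sin\omega=0,\qquad\|b\|^2-\|\lambda\|^2=(2\cos\omega-1)\Delta .
\end{equation}
Rotating waves exist only for $\beta>1/2$. Each of them has $\|\lambda\|=\|b\|$ and relative residual greater than $(1-\beta)/\beta$. If $\tau=1$, then $\lambda=-\beta'P^\perp z$.
\end{prop}

\begin{proof}
The number $z^*w=\bar\tau\|Pz\|^2+\rho\|P^\perp z\|^2$ is real, and its imaginary part is $-\Delta\sin\omega$. Next,
\[
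\|b\|^2-\|\lambda\|^2=2\langle z,w\rangle-\|w\|^2=(2\cos\omega-1)\|Pz\|^2+(2\Re\rho-|\rho|^2)\|P^\perp z\|^2 .
\]
Since $\gamma=2\beta-1$, we have $2\Re\rho-|\rho|^2=\gamma(1-2\cos\omega)/|\tau-\beta|^2$. This proves (\ref{two}).

A wave has $\Delta=0$, hence $\|\lambda\|=\|b\|$. If $\gamma\le0$, then $\Delta=0$ forces $w=0$, so $\beta>1/2$. The relative residual $r$ of a wave satisfies $\gamma r^2=|\tau-\beta|^2(1-r^2)>(1-\beta)^2(1-r^2)$, that is, $\beta r>1-\beta$. Finally, $\rho-1=-\beta'$ when $\tau=1$.
\end{proof}

For $b>0$ and $\beta<1$, a fixed point thus gives a critical point $z$ with $m=1-\beta'q$. The requirement $m\ge0$ is the penalty-threshold condition of \cite{Chen}. It yields $\|P^\perp z\|^2=\sum_jq_jb_j^2\le\|b\|^2/\beta'$, the bound quoted in the introduction.

\section{Screening by the global phase}\label{sec3}

In this section $S$ is $\beta$-RAAR with $0<\beta\le1$, and $b>0$ is arbitrary.

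\subsection{Unstable fixed points}

\begin{prop}\label{unstable}
A relative fixed point with $\|\lambda\|>\|b\|$ is unstable. So is a fixed point at which $H$ has a negative eigenvalue.
\end{prop}

\begin{proof}
By Proposition~\ref{ident}, $\tau=\pm1$ in both cases, so it suffices to find an eigenvalue of $DS(w)$ of modulus greater than one. For real $\sigma\notin\{0,\beta\}$ consider the symmetric matrix
\[
L(\sigma)=\diag(m)-\frac1\sigma K+\frac\gamma{\sigma-\beta}K^\perp .
\]
Suppose $L(\sigma)\zeta=0$ with $\zeta\in\IR^N\setminus\{0\}$. Put $g=iu\odot\zeta$ and $v=\sigma^{-1}Pg-\gamma(\sigma-\beta)^{-1}P^\perp g$. Then $\Im(\bar u\odot v)=m\odot\zeta$, so $v\ne0$ and (\ref{DS}) gives $DS(w)v=\sigma v$. Moreover, $L(\sigma)\to\diag(m)\succ0$ as $|\sigma|\to\infty$. By continuity of the least eigenvalue, it is enough to find one $\sigma$ with $|\sigma|>1$ for which $L(\sigma)$ is not positive semidefinite.

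Let $\|\lambda\|>\|b\|$ and $\tau\ne\beta$. We test $L$ on the global phase direction:
\[
\psi(\sigma):=b^\top L(\sigma)b=\langle z,w\rangle-\frac{\|Pz\|^2}\sigma+\frac{\gamma\|P^\perp z\|^2}{\sigma-\beta}.
\]
By (\ref{wave}), $\psi(\tau)=0$. Also $\psi'(\tau)=\Delta$, and (\ref{two}) gives $\tau\Delta<0$. Hence $\psi((1+s)\tau)<0$ for small $s>0$.

Let $\|\lambda\|>\|b\|$ and $\tau=\beta=1$. Then $P^\perp z=0$ and $P\lambda=0$. With $\ell=|w|-b=\bar u\odot\lambda$, this gives $Kb=b$, $K\ell=0$ and $\langle b,\ell\rangle=0$. Since $m\odot b=b+\ell$,
\[
(b-s\ell)^\top L(1+s)(b-s\ell)=s(\|b\|^2-\|\lambda\|^2)+O(s^2),
\]
which is negative for small $s>0$.

Finally, at a fixed point with $\beta<1$ we have $L(1)=\beta'H$, and a negative eigenvalue persists for $\sigma$ slightly above one. For $\beta=1$, $z$ is a global minimizer, so $H\succeq0$.
\end{proof}

\subsection{Limits from random initialization}

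We need a mild nondegeneracy condition:
\begin{equation}\label{G}
\text{there is }u\text{ with }|u|=\one\text{ such that }\ \bar u\odot A^*x\in\IR^N\ \text{ only for }x=0 .
\end{equation}
It holds with $u=\one$ for generic $A$ when $N\ge2n$. Lemma~\ref{fourier} verifies it for all oversampled coded diffraction patterns.

\begin{theorem}\label{screen}
Assume (\ref{G}). For almost every initialization, all iterates $w^{(k)}$ of $\beta$-RAAR are regular and the following holds. If $\alpha_kw^{(k)}\to w$ for some unit scalars $\alpha_k$ and some regular $w$, then $w$ is a relative fixed point with $\|\lambda\|\le\|b\|$. If $w$ is a fixed point, in particular if $w^{(k)}\to w$, then $z$ is a critical point of (\ref{LS}) with
\begin{equation}\label{bound}
H\succeq0,\qquad\|P^\perp z\|\le\frac{1-\beta}\beta\,\|b\| .
\end{equation}
For each $\beta\in(1/2,1)$, the constant in (\ref{bound}) cannot be lowered.
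\end{theorem}

\begin{proof}
We first show that preimages of null sets under $S$ are null. Take $u$ from (\ref{G}) and $w=Ru$, with $R$ so large that $\beta m_j>\gamma$ for all $j$. If $DS(w)v=0$, then $Pg=0$ and $P^\perp(\beta v-\gamma g)=0$. Hence
\[
0=\langle g,\beta v-\gamma g\rangle=\sum_j(\beta m_j-\gamma)\zeta_j^2 .
\]
Thus $\zeta=0$, so $\bar u\odot v$ is real and $P^\perp v=0$. By (\ref{G}), $v=0$. The function $\det DS$ is real analytic on the connected set of regular vectors and is not identically zero. So $S$ is a local diffeomorphism outside a null set, which proves the claim. In particular, almost every orbit is regular.

Next, let $w\in\Sigma$ be an unstable relative fixed point. Split the tangent space of $\Sigma$ as $E_u\oplus E_c$, according to whether the eigenvalues of $DT(w)$ have modulus greater than one or not. In suitable norms, $DT(w)$ expands $E_u$ by at least $a$ and has norm at most $a'$ on $E_c$, where $1<a'<a$. On a small ball $U_w$ about $w$, the nonlinear part of $T$ has a small Lipschitz constant. Therefore, if the difference $d$ of two points of $U_w$ satisfies $\|d_u\|\ge\|d_c\|$, so does the difference of their images, and $\|d_u\|$ grows by a fixed factor greater than one. Two distinct points whose orbits stay in $U_w$ must then have $\|d_u\|<\|d_c\|$. The set $W_w$ of all points whose orbits stay in $U_w$ is thus a Lipschitz graph over a subset of $E_c$. It is null in $\Sigma$, and so $\cN^{-1}(W_w)$ is null in $\IC^N$.

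Countably many balls $U_w$ cover all unstable relative fixed points in $\Sigma$. An orbit converging modulo phase to such a point eventually enters one of the corresponding sets $\cN^{-1}(W_w)$. These orbits therefore start in a null set.

By continuity, a regular limit modulo phase is a relative fixed point. The assertions now follow from Proposition~\ref{unstable}, because a fixed point has $\lambda=-\beta'P^\perp z$ if $\beta<1$, and $P^\perp z=0$ if $\beta=1$. Sharpness is proved after Lemma~\ref{model}.
\end{proof}

Thus, if every point of $\cZ$ has relative residual at least $r$, then RAAR with $\beta>1/(1+r)$ almost surely has no regular limit.

\subsection{Birth of rotating waves}

A nondegenerate fixed point that reaches the bound (\ref{bound}) always gives rise to waves.

\begin{prop}\label{birth}
Let $z_*$ be a critical point with relative residual $r\in(0,1)$. Suppose that $H$ is nonsingular on $\Xi$ and that $\max_jq_j<r$. Then there is a smooth curve $(w(\omega),\beta(\omega))$, defined for small $|\omega|$, with
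\[
\beta(0)=\frac1{1+r},\qquad w(0)=z_*-r^{-1}P^\perp z_*,
\]
such that $w(\omega)$ is a relative fixed point of $\beta(\omega)$-RAAR with $\tau=e^{i\omega}$.
\end{prop}

\begin{proof}
For $\xi\in\Xi$ let $z=z_*\odot\exp(i\xi/b)$. Define $w$ by (\ref{wave}), and let $G=\Im(\bar z\odot w)/b$. Consider the two equations $\mathrm{proj}_\Xi G=0$ and $\Delta=0$ in the unknowns $(\xi,\beta)$. At $\omega=0$,
\[
G=-\beta'H\xi+O(\|\xi\|^2),\qquad\Delta=\|b\|^2-\beta'^2\|P^\perp z\|^2 .
\]
So $\xi=0$, $\beta'=1/r$ is a solution with an invertible block triangular Jacobian. It continues to small $\omega$. Since $\langle b,G\rangle=-\Delta\sin\omega=0$, we have $G=0$, and $z^{-1}\odot w$ is real. This vector equals $1-q/r>0$ at $\omega=0$ and stays positive nearby. Hence $[w]=z$, and (\ref{wave}) says that $S(w)=e^{i\omega}w$.
\end{proof}

\section{Attracting waves for one unknown}\label{sec4}

From now on we treat RAAR and HIO together, with parameters in
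\[
\Gamma:=\{(\beta,2\beta-1):\tfrac12\le\beta\le1\}\cup\{(1,\gamma):\tfrac12\le\gamma\le1\}.
\]
On $\Gamma$ we have $0\le\gamma\le\beta$. For a unit $\tau\neq\beta$ one has $\Re(\beta-\tau)^{-1}\le(1+\beta)^{-1}$, and therefore
\begin{equation}\label{rerho}
\Re\rho\le1/2 .
\end{equation}

Given probability weights $\pi_j$, let $\E w=\sum_j\pi_jw_j$. We call (\ref{S}) with $Pw=(\E w)\one$ a \emph{mean-field map}. For positive weights, the scaling $w_j\mapsto\sqrt{\pi_j}\,w_j$ turns it into (\ref{S}) with $n=1$ and $A=(\sqrt{\pi_j})_j$. Formulas (\ref{DS}) and (\ref{wave}) remain valid when some weights vanish, and (\ref{wave}) reads
\begin{equation}\label{pixel}
w_j-\rho z_j=C\ \text{ for all }j,\qquad C=(\bar\tau-\rho)\E z .
\end{equation}

\subsection{A solvable model}

Fix $r\in(0,1)$ and put
\[
\kappa=1-r^2,\qquad\beta_*=\frac1{1+r}.
\]
The \emph{two-level map} is the mean-field map with weights $(\kappa,r^2)$ and data $(1,t)$. For $t=0$, every point of its torus has relative residual $r$.

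\begin{lemma}\label{model}
Let $t=0$ and $(\beta,\gamma)\in\Gamma$. The two-level map has an attracting relative fixed point $w=(m_1,m_1-\rho)$ in each of the following cases.
\begin{enumerate}
\item[(i)] $\beta<\beta_*$. Here $\tau=1$ and $m_1=1-\beta'r^2$.
\item[(ii)] $\beta>\beta_*$ and $r\le1/5$. Here $m_1=\beta\kappa$, and $\omega\in(0,\pi/2)$ solves $|e^{i\omega}-\beta|^2=\gamma r^2/\kappa$.
\end{enumerate}
For $r\le1/5$ we have
\begin{equation}\label{margins}
m_1\ge\frac45,\qquad1-m_1\le\frac{11}{25}\,\frac\beta{1+\beta},\qquad\text{and in case (ii)}\quad|m_1-\rho|^2>11 .
\end{equation}
\end{lemma}

\begin{proof}
We have $S(w)_1=\beta(w_1-\E w)+(\kappa-\gamma r^2)u_1$ and $\E S(w)=\kappa u_1$. So $T(w)$ depends only on $F:=\bar u_1S(w)_1$: its first entry is $|F|$ and its mean is $\kappa\bar F/|F|$. The fixed points of $T$, and the nonzero eigenvalues there, thus correspond to those of the planar map
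\[
\phi(F)=\beta|F|-\beta\kappa\,\bar F/|F|+\kappa-\gamma r^2 .
\]
For $F=m_1e^{i\omega}$, the equation $\phi(F)=F$ reads
\[
(m_1-\beta\kappa)\sin\omega=0,\qquad(m_1+\beta\kappa)\cos\omega=\beta m_1+\kappa-\gamma r^2 .
\]
The stated values solve it. In case (ii), $\omega$ exists because $(1-\beta)^2<\gamma r^2/\kappa<1+\beta^2$. In both cases $m_1\ge1-r$. By (\ref{pixel}), $w_2=m_1-\rho$. This is nonzero, since $\rho\le0$ in case (i) and (\ref{rerho}) holds in case (ii).

Write a variation of $F$ as $e^{i\omega}(\eta+i\xi)$. Then $D\phi$ acts by
\[
\eta+i\xi\longmapsto\beta e^{-i\omega}\eta+i\,\frac{\beta\kappa}{m_1}e^{-2i\omega}\xi .
\]
In case (i) its eigenvalues are $\beta$ and $\beta\kappa/m_1$. Both lie in $(0,1)$, since $m_1-\beta\kappa=(1-\beta)(1-\beta'^2r^2)>0$. In case (ii) its matrix is
\[
\begin{pmatrix}\beta\cos\omega&\sin2\omega\\-\beta\sin\omega&\cos2\omega\end{pmatrix},
\]
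with determinant $\beta\cos\omega\in(0,1)$ and trace $\beta\cos\omega+\cos2\omega$. Recall that a real $2\times2$ matrix has spectral radius less than one exactly when
\begin{equation}\label{jury}
\det<1\quad\text{and}\quad|\mathrm{tr}|<1+\det .
\end{equation}
Both inequalities hold here.

For (\ref{margins}), the quantity $(1-m_1)(1+\beta)/\beta$ increases for $\beta<\beta_*$ and decreases for $\beta>\beta_*$. Its limit at $\beta_*$ is $r(2+r)\le11/25$. In case (ii), $\gamma\ge1/2$ and $|\rho|^2=\gamma\kappa/r^2\ge12$. By (\ref{rerho}), $|m_1-\rho|^2\ge|\rho|^2+m_1^2-m_1>11$.
\end{proof}

\begin{proof}[Sharpness in Theorem~\ref{screen}]
Given $\beta\in(1/2,1)$, take any $r<(1-\beta)/\beta$. The attractor of case (i) persists for small $t>0$, with $\tau$ near one and relative residual near $r$. By Proposition~\ref{ident} it is still a fixed point. The matrix $A=(\sqrt\kappa,r)$ satisfies (\ref{G}) with $u=(1,i)$.
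\end{proof}

\begin{rem}
The cross section does not detect the instability. Take $A=(\sqrt\kappa,r)$ and $b=(\sqrt\kappa,rt)$, with $r=1/5$, $\beta=0.9$ and small $t>0$. At the global minimizer $z=b$ we have $q=(1-t)(r^2,-\kappa/t)$, so $\diag(q)$ is negative on $\Xi=\IR(rt,-\sqrt\kappa)$. Hence the condition $(1-\beta)K^\perp\succ2\diag(q)$ on $\Xi$, used in \cite[Theorem 4.5]{Chen}, holds. The associated fixed point exists, since $\beta'q_1<9/25$. It is unstable, since $\|\lambda\|/\|b\|$ is close to $9/5$. So that condition alone does not ensure local convergence.
\end{rem}

\subsection{Nearly two-level data}

At a relative fixed point of a mean-field map, (\ref{DS}) gives
\begin{equation}\label{MFJ}
(Jv)_j=B_jv_j+\bar\tau\,\E\big((1+\gamma)g-\beta v\big).
\end{equation}
If $b_j>0$, then in the basis $(u_j,iu_j)$ the map $B_j$ is $\diag(\beta,d_j)$ followed by rotation through $-\omega$, where $d_j=\beta-\gamma/m_j$.

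\begin{lemma}\label{B}
Let $b_j>0$ and $m_j\ge3/4$, and suppose $\beta<1$ or $\tau\notin\IR$. Then $B_j$ has spectral radius less than one.
\end{lemma}

\begin{proof}
We have $-\beta/3\le d_j\le\beta$, so $\|B_j\|\le\beta$. If $\beta=1$, then $\det B_j=d_j<1$ and $\mathrm{tr}\,B_j=(1+d_j)\cos\omega$, so (\ref{jury}) applies.
\end{proof}

Call $b\in\IR^{N'}$ a \emph{$(t,\delta)$-profile} if all its entries lie in $[t-\delta,1+\delta]$ and there are disjoint index sets $I_1,I_2$ with
\[
|b_j-1|\le\delta\text{ on }I_1,\quad|b_j-t|\le\delta\text{ on }I_2,\quad|I_1|\ge(\kappa-\delta)N',\quad|I_2|\ge(r^2-\delta)N'.
\]
In the next result it is essential that $t$ and $\delta$ do not depend on $N'$.

\begin{prop}\label{profile}
Let $r\le1/5$ and $\epsilon>0$, and let $\Gamma_0\subset\Gamma$ be a compact set on which $\beta\ne\beta_*$. There are $0<\delta<t<1$ with the following property. For every $N'$, every $(t,\delta)$-profile and every $(\beta,\gamma)\in\Gamma_0$, the mean-field map with uniform weights has an attracting relative fixed point. Its factor $\tau$, its ratio $\min_jm_j$ and its relative residual are within $\epsilon$ of the values $\tau$, $m_1$ and $r$ of Lemma~\ref{model}. If $\beta<\beta_*$, then $\tau=1$.
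\end{prop}

\begin{proof}
\emph{Step 1: choice of $t$.} By persistence and compactness, for small $t>0$ the two-level map has an attracting relative fixed point $\hat w\in\Sigma$, continuous on $\Gamma_0$ and uniformly close to that of Lemma~\ref{model}. Fix such a $t$. In the rest of the proof, $\tau,\rho,C$ and $m_1=\hat w_1$ refer to $\hat w$. We may assume that $m_1>3/4$, that $|\hat w_2|/t>1$, and that $\tau\notin\IR$ when $\beta=1$. Constants below may depend on $r$, $t$ and $\Gamma_0$, but not on $N'$, $\delta$ or the profile.

\emph{Step 2: a reference map.} Put $b_j^0=1$ on $I_1$ and $b_j^0=t$ on $I_2$. Elsewhere let $b_j^0$ be the point of $[t,1]$ nearest to $b_j$. Spread the weights $\kappa$ and $r^2$ uniformly over $I_1$ and $I_2$, and give the other indices weight zero. Let $S^0$ be the resulting mean-field map, and number the indices so that $1\in I_1$.

For $a\in[t,1]$, let $m(a)$ be the solution of $|m-\rho|=|C|/a$ with $m>\Re\rho$. Since $|C|=|m_1-\rho|$ and $m_1>\Re\rho$, this solution exists, is continuous, and is at least $m_1$. Define
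\[
W(a)=\frac{m(a)\,C}{m(a)-\rho}.
\]
Then $|W(a)|=a\,m(a)$ and $W(a)-\rho a\sgn W(a)=C$. By (\ref{pixel}) and (\ref{rerho}), $W(1)=\hat w_1$ and $W(t)=\hat w_2$. Hence $w^0_j:=W(b^0_j)$ defines a solution of $S^0(w^0)=\tau w^0$. The moduli of its entries are bounded above and away from zero.

\emph{Step 3: uniform stability.} Let $J^0=\bar\tau DS^0(w^0)$, and let $\hat v\in\IC^2$ be the pair of averages of $v$ over $I_1$ and $I_2$. Under $J^0$, this pair evolves by the linearization $\hat J$ of the two-level map, and the last term of (\ref{MFJ}) depends only on $\hat v$. Write $v=s\,iw^0+v'$, where $s\in\IR$ is chosen so that the pair of averages of $v'$ lies in the stable subspace of $\hat J$. Then $|s|=O(\|v\|_\infty)$, and along the orbit of $v'$ the last term of (\ref{MFJ}) decays geometrically.

By Lemma~\ref{B}, all $B_j$ lie in one compact set of matrices with spectral radius less than one, so their powers decay at a uniform geometric rate. Summing the recursion (\ref{MFJ}) shows that $\|(J^0)^kv'\|_\infty$ does so too. For $T^0=\cN\circ S^0$ we have $DT^0(w^0)^k=D\cN(w^0)(J^0)^k$, where $D\cN(w^0)$ is bounded and annihilates $iw^0$. Thus there are constants $C_1$ and $\vartheta<1$ with
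\[
\|DT^0(w^0)^kv\|_\infty\le C_1\vartheta^k\|v\|_\infty\qquad(k\ge0).
\]
The norm $\|v\|_\circ:=\sup_k\vartheta^{-k}\|DT^0(w^0)^kv\|_\infty$ lies between $\|v\|_\infty$ and $C_1\|v\|_\infty$, and $\|DT^0(w^0)\|_\circ\le\vartheta$.

\emph{Step 4: perturbation.} We have $\|b-b^0\|_\infty\le\delta$, and the uniform weights differ from the reference weights by at most $4\delta$ in $\ell^1$. The maps $T$ and $T^0$ are built from averages and from entrywise functions that are smooth away from zero. So, on an $\ell^\infty$-ball of fixed radius about $w^0$, $T^0$ has bounded second derivative and $T-T^0$ is $O(\delta)$ in the $C^1$ norm.

Choose first a small $\|\cdot\|_\circ$-ball about $w^0$, and then a small $\delta$. Then $T$ maps this ball into itself and $\|DT\|_\circ\le(1+\vartheta)/2$ on it. Its fixed point $w$ is attracting, and $\|w-w^0\|_\infty=O(\delta)$. The factor $\tau$, the ratios $m_j$ and the squared relative residual $1-|\E z|^2/\E b^2$ change by $O(\delta)$. This gives the stated approximations if $t$ and then $\delta$ are small enough. When $\beta<\beta_*$, the residual stays below $(1-\beta)/\beta$, so $\tau=1$ by Proposition~\ref{ident}.
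\end{proof}

\section{Coded diffraction patterns}\label{sec5}

Objects are now complex arrays on $\{0,\dots,M\}^2$ with $M\ge1$. Given $l\ge1$ phase masks $\mu_s$, $|\mu_s|=1$, the standard oversampled measurements \cite{CF,Chen} are
\begin{equation}\label{CDP}
(A^*x)_{s,k}=\frac1{\sqrt N}\sum_p\mu_s(p)\,x(p)\,e^{-2\pi i\,k\cdot p/(2M+1)},\qquad k\in\mathbb Z_{2M+1}^2,
\end{equation}
where $N=l(2M+1)^2$. Multiplying a mask by a unit constant conjugates $S$ by a diagonal unitary matrix, and changes neither the data nor the reconstructions. So we assume $\mu_s(0)=1$ at the corner $p=0$.

\subsection{An invariant subspace}

Let $\cE\subset\IC^N$ consist of the vectors that depend only on $s$ and $k_1-k_2$. Then $\cE^\perp$ consists of the vectors that sum to zero along each line $k_1-k_2=\mathrm{const}$ of each pattern. If $x_0$ is supported on the antidiagonal $p_1+p_2=M$, then $|A^*x_0|\in\cE$.

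\begin{lemma}\label{fourier}
The following hold for every choice of masks.
\begin{enumerate}
\item[(i)] If $v\in\cE$, then $Av$ is supported at the corner $p=0$, and $Pv=(N^{-1}\sum_jv_j)\one$.
\item[(ii)] If $a\in\IR^N$ has mean zero, then $\|Pa\|^2\le\|a\|^2/2$.
\item[(iii)] Condition (\ref{G}) holds.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The sum of $e^{2\pi ik\cdot p/(2M+1)}$ along a line $k_1-k_2=\mathrm{const}$ vanishes unless $2M+1$ divides $p_1+p_2$, that is, unless $p=0$. The column of $A^*$ for $p=0$ is $N^{-1/2}\one$.

(ii) Let $V$ be the span of the other columns. For nonzero pixels $p,p'$ we have $p+p'\not\equiv0$ modulo $2M+1$, so $V\perp\overline V$. The projections of a real vector on $V$ and on $\overline V$ have equal length, and the first of them is $Pa$.

(iii) Let $u=\one$, except that $u_{j_0}=i$ for one index $j_0$. Suppose $y=A^*x$ and $\bar u\odot y$ is real. Then $\Im y$ is supported at $j_0$. By (i), the vector $\chi_{s,k}=e^{2\pi i(k_1-k_2)/(2M+1)}$ and its conjugate lie in $\ker A$. Hence $\chi^*\Im y=0$, and $y$ is real. Then $y$ minus its mean lies in $V\cap\overline V=\{0\}$, so $y$ is constant. Since $y_{j_0}$ is also purely imaginary, $y=0$.
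\end{proof}

Thus, for $b\in\cE$, the restriction of $S$ to $\cE$ is the mean-field map with uniform weights and $N'=l(2M+1)$. At a relative fixed point $w\in\cE$, the map $v\mapsto g$ in (\ref{DS}) acts entrywise with coefficients that are constant on each line. Hence $J$ preserves both $\cE$ and $\cE^\perp$.

\subsection{Transverse stability}

\begin{prop}\label{transverse}
Let $(\beta,\gamma)\in\Gamma$ and $b\in\cE$. Let $w\in\cE$ be a relative fixed point with $\tau\ne\beta$, and put $m_0=\min_{b_j>0}m_j$. Suppose that
\begin{enumerate}
\item[(a)] $1-m_0<\frac{11}{24}\,\frac\beta{1+\beta}$;
\item[(b)] either $\tau=1$, or $\tau\notin\IR$ and $|m_0-\rho|\ge3$;
\item[(c)] no nonzero vector of $\ker A$ is supported on $\{j:b_j=0\}$.
\end{enumerate}
Then $J$ has spectral radius less than one on $\cE^\perp$.
\end{prop}

\begin{proof}
We start with an energy inequality, a linearized relative of \cite[Proposition 4.1]{Chen}. Let $\|v\|_*=\|v\|$ for RAAR, and $\|v\|_*^2=\|Pv\|^2+\gamma^{-1}\|P^\perp v\|^2$ for HIO. With $g$ from (\ref{DS}), $h=v-g$ and $c=2\beta/(1+\beta)\le1$, we claim
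\begin{equation}\label{energy}
\|v\|_*^2-\|Jv\|_*^2\ge2\langle g,h\rangle+c\|P^\perp g\|^2+\|Ph\|^2 .
\end{equation}
For HIO, expanding the squares gives an equality with $2-\gamma\ge c$ in place of $c$. For RAAR, $\|Jv\|^2=\|Pg\|^2+\|P^\perp(\beta h+(1-\beta)g)\|^2$, and the Cauchy--Schwarz inequality gives
\[
\|P^\perp(\beta h+(1-\beta)g)\|^2\le\|P^\perp h\|^2+\frac{1-\beta}{1+\beta}\|P^\perp g\|^2 .
\]
This implies (\ref{energy}).

Next we bound the variation of the phases. By (a) and (\ref{rerho}), $m_0>\Re\rho$, so (\ref{pixel}) gives $z_j=C/(m_j-\rho)$ when $b_j>0$. After a global rotation, $u_j=\sgn\big((m_0-\rho)/(m_j-\rho)\big)$ at these indices. By (b),
\begin{equation}\label{phase}
(\Im u_j)^2\le|\Im u_j|=\frac{(m_j-m_0)\,|\Im\rho|}{|m_j-\rho|\,|m_0-\rho|}\le\frac{m_j-m_0}3 .
\end{equation}

Let $v\in\cE^\perp$. Then $u\odot\zeta=a+ia'$ with real $a,a'\in\cE^\perp$. By Lemma~\ref{fourier}(ii),
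\[
\|Pg\|^2\le\tfrac12(\|a\|+\|a'\|)^2\le\tfrac{13}{24}\|a\|^2+\tfrac{13}2\|a'\|^2\le\tfrac{13}{24}\|\zeta\|^2+6\|a'\|^2 .
\]
Together with (\ref{phase}) this yields
\[
\|P^\perp g\|^2\ge\tfrac{11}{24}\|\zeta\|^2-2\sum_{b_j>0}(m_j-m_0)\zeta_j^2 .
\]
Since $\langle g,h\rangle=\sum_{b_j>0}(m_j-1)\zeta_j^2$ and $c\le1$, inequality (\ref{energy}) becomes
\begin{equation}\label{decay}
\|v\|_*^2-\|Jv\|_*^2\ge\Big(\tfrac{11}{24}c-2(1-m_0)\Big)\|\zeta\|^2+\|Ph\|^2 .
\end{equation}
The coefficient is positive by (a). So the spectral radius on $\cE^\perp$ is at most one.

Suppose it equals one. Then $J$ is conjugate to an isometry on some nonzero invariant real subspace $U\subset\cE^\perp$. Orbits in $U$ are recurrent, so the nonincreasing quantity $\|\cdot\|_*$ is constant along them. By (\ref{decay}), every $v\in U$ has $\zeta=0$ and $Pv=0$, and hence $Jv=\beta\bar\tau v$. This forces $\beta=1$. Then $\tau\notin\IR$, so $iU=U$. The equation $\zeta=0$ for both $v$ and $iv$ shows that $v_j=0$ whenever $b_j>0$. This contradicts (c).
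\end{proof}

\subsection{One uncoded pattern}

Fix $r\in(0,1/5]$, $\epsilon>0$ and a compact set $\Gamma_0\subset\Gamma$ on which $\beta\neq\beta_*$. Since $\beta_*=5/6$ for $r=1/5$, the main example is $r=1/5$ and $\Gamma_0=\Gamma\cap\{\beta\ge0.85\}$.

We say that $x_0$ is \emph{trapped} if the following holds for the noiseless data $b=|A^*x_0|$. For every $(\beta,\gamma)\in\Gamma_0$, the map $S$ on $\IC^N$ has an attracting relative fixed point, which is a rotating wave when $\beta>\beta_*$, such that
\begin{equation}\label{trap}
\Big|\frac{\|P^\perp z\|}{\|b\|}-r\Big|<\epsilon,\qquad|x_0^*Az|<\epsilon\,\|x_0\|\,\|Az\| .
\end{equation}
Each of these algorithms then has an open set of initializations from which its output becomes and remains nearly orthogonal to $x_0$. By persistence and the compactness of $\Gamma_0$, being trapped is an open condition jointly in the object and the masks.

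\begin{theorem}\label{plain}
Let $l=1$, $\mu_1\equiv1$, $M\ge12$ and $r=(2M+1)^{-1/2}$. Then the trapped objects form a nonempty open set. For $M=12$ this applies to all of $\Gamma\cap\{\beta\ge0.85\}$, and for every $M\ge12$ it applies to HIO with all $\gamma\in[1/2,1]$.
\end{theorem}

\begin{proof}
The trigonometric polynomial $f(\theta)=1-(2M+1)^{-1}\sum_{|j|\le M}e^{ij\theta}$ is nonnegative. By the Fej\'er--Riesz theorem, $f(\theta)=|\sum_{j=0}^Mc_je^{-ij\theta}|^2$ for some coefficients $c_j$. Put $x_0(j,M-j)=\sqrt N\,c_j$, and $x_0=0$ elsewhere. Then $b_k^2=f(2\pi(k_1-k_2)/(2M+1))$. So $b=0$ on the line $k_1=k_2$, which carries the fraction $r^2$ of the samples, and $b=1$ elsewhere.

On vectors that are constant on this line and on its complement, $S$ is the two-level map with $t=0$. Let $w$ be the attractor of Lemma~\ref{model}. A complement of these vectors in $\cE$ consists of the vectors of mean zero that vanish on the line. There $J$ acts entrywise by $B_j$, which is stable by Lemma~\ref{B}.

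On $\cE^\perp$ we apply Proposition~\ref{transverse}. Conditions (a) and (b) follow from (\ref{margins}). If $v$ is supported on the line, then $(Av)(p)$ is a multiple of the Fourier coefficient of $(v_{(j,j)})_j$ at frequency $p_1+p_2$. All $2M+1$ frequencies occur, so (c) holds. Hence $w$ is attracting in $\IC^N$.

Its relative residual is $r$. The reconstruction $Az$ is nonzero and supported at the corner, where $x_0$ vanishes. So $x_0$ is trapped.
\end{proof}

For FDR, the output in this example is a single bright corner pixel whose phase advances by $\arccos(1-\frac1{4M})$ at each step. The conjugate inversion of $x_0$ is also supported on the antidiagonal, so the output is orthogonal to the twin image as well.

\subsection{Arbitrary masks}

With several masks we need an object whose patterns are all nearly two-level. We place it on an arithmetic progression along which every mask is nearly constant.

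\begin{theorem}\label{masks}
Fix $r$, $\epsilon$ and $\Gamma_0$ as above.
\begin{enumerate}
\item[(i)] For every $l$ there is $M_0$ such that, for all $M\ge M_0$ and every choice of $l$ phase masks, the trapped objects form a nonempty open set.
\item[(ii)] There are $L$ and $\pi_0>0$, independent of $l$ and $M$, with the following property. Let $M\ge L$, and let the mask entries be independent and uniform on the unit circle. Then there is a deterministic nonempty open set of objects, all of which are trapped on an event of probability at least $\pi_0^{\,l}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $t$ and $\delta$ from Proposition~\ref{profile}, with a tolerance smaller than $\epsilon$. By (\ref{margins}) and compactness, we can make the tolerance so small that the resulting points satisfy (a) and (b) of Proposition~\ref{transverse}, have relative residual less than one, and are waves when $\beta>\beta_*$.

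Choose a continuous function from the circle to $[t,1]$ that equals $1$ on an arc of normalized length $\kappa-\delta/2$ and equals $t$ on a disjoint arc of normalized length $r^2-\delta/2$. By the Weierstrass theorem and a shift of frequencies, it is uniformly within $\delta/2$ of $|\sum_{j=0}^Lc_je^{-ij\theta}|$ for some $c_0,\dots,c_L$. Padding with zeros, we assume $L\ge1/\delta$. Put $\eta=\delta/(2\sum_j|c_j|)$. None of these choices involves $l$, $M$ or the masks.

Call a progression $p^{(j)}=p^{(0)}+j(d,-d)$, $0\le j\le L$, $d\ge1$, in the antidiagonal \emph{aligned} if
\[
|\mu_s(p^{(j)})-\mu_s(p^{(0)})|\le\eta\qquad\text{for all }s\text{ and }j .
\]
Given an aligned progression, put $x_0(p^{(j)})=\sqrt N\,c_j$, and $x_0=0$ elsewhere. Then $b\in\cE$, and
\[
\Big|\,b_{s,k}-\Big|\sum_jc_je^{-ij\theta_k}\Big|\,\Big|\le\frac\delta2,\qquad\theta_k=\frac{2\pi d(k_1-k_2)}{2M+1}.
\]
The angles $\theta_k$ cover a subgroup of the circle evenly. Its order is at least $(2M+1)/d>2L\ge2/\delta$, because $Ld\le M$. So the fraction of these angles in any arc is at least its normalized length minus $\delta/2$. Therefore $b$, viewed as a vector indexed by $(s,k_1-k_2)$, is a $(t,\delta)$-profile.

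Proposition~\ref{profile} gives a relative fixed point that is attracting in $\cE$. Since $b>0$, condition (c) is vacuous, and Proposition~\ref{transverse} shows that the point is attracting in $\IC^N$. Its reconstruction is nonzero and supported at the corner, so $x_0$ is trapped.

(i) Divide the unit circle into $\lceil2\pi/\eta\rceil$ equal arcs. Color each antidiagonal pixel by the list of arcs containing its $l$ mask values. Van der Waerden's theorem \cite{vdW} states that, for a given number of colors and a given $L$, every coloring of a sufficiently long interval of integers contains a monochromatic arithmetic progression with $L+1$ terms. Such a progression is aligned.

(ii) Use the fixed progression $p^{(j)}=(j,M-j)$. It is aligned with probability at least $(\eta/\pi)^{lL}$. The corresponding object $x_0$ does not depend on the masks, and the set of masks for which the progression is aligned is compact. Hence one neighborhood of $x_0$ is trapped for all these masks. Take $\pi_0=(\eta/\pi)^L$.
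\end{proof}

\begin{rem}
The failure is not caused by a lack of uniqueness. For $l\ge2$ and random masks as in (ii), an object whose support is not contained in a line is almost surely determined by its data up to a global phase \cite{Fannjiang}, \cite[Section 6]{CF}. This covers almost every object in (ii). By Fubini's theorem it also covers almost every object in (i), for almost all masks. In these cases every fixed point of FDR gives the true object, and yet an open set of initializations never approaches it. The proof of (ii) also applies when one mask is constant, as in the experiments of \cite{CF,Chen}.
\end{rem}

\begin{rem}
Every single $\beta\in[1/2,1]$ is covered by Theorem~\ref{masks}, for a suitable $r$. For $5/6\le\beta<1$ we may take $r$ just below $(1-\beta)/\beta$, and the proof then produces attracting fixed points. So for these $\beta$ the constant in (\ref{bound}) is sharp even among noiseless coded diffraction patterns.
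\end{rem}

\subsection{Conclusion and outlook}

The sphere $\|\lambda\|=\|b\|$ governs the behavior of RAAR along the global phase. Fixed points outside it are unstable, which gives the sharp residual bound $(1-\beta)/\beta$. The rotating waves lie on it, and they can remain attracting up to $\beta=1$, where no spurious fixed point is left. An argument for global convergence must therefore exclude waves as well as fixed points.

Our examples have limits. The objects are concentrated near a line, the size $M_0$ supplied by van der Waerden's theorem is very large, and we give no lower bound on the probability that a random initialization falls into the basin of a wave. The results are thus compatible with the good performance reported for typical images. Whether attracting waves occur with high probability for a fixed spread-out object and random masks remains open. We have also not treated limits with zero entries, where $S$ is discontinuous.

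\end{document}
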